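# Distribution Shift in High-Dimensional Kernel Regression: When the Replica Formula Holds, and What Replaces It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canatar, Bordelon and Pehlevan used the non-rigorous replica method to predict the error of kernel ridge regression under an arbitrary shift of the input distribution. We determine when their formula is correct for inner-product kernels trained on $n$ uniform samples from the sphere in $\mathbb R^d$, with $n$ polynomial in $d$. We compute the mean and the variance of the predictor at *every* test point, and hence its error under every test distribution. The predicted mean is accurate to $O(n^{-1/2})$ uniformly on the sphere, although it can be as large as $\sqrt n$. The predicted variance misses an explicit term. This term vanishes if independent test points are nearly orthogonal, or if $n$ is far from the integer powers of $d$, and otherwise it can dominate. As a consequence, the familiar description of kernel regression as a projection on low-degree polynomials survives a covariance shift only for $n\ll d^{3/2}$. Off the sphere, the formula can fail even when it is exact in distribution: for Gaussian data and a ReLU-type kernel, it predicts a vanishing error while the true error diverges. We prove a corrected formula for a general class of training distributions.

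## 1 Introduction

Learning models are often tested on inputs that do not follow the training distribution. For example, two parts of an image may be unrelated during training and correlated at test time. In high dimension, such a change makes the two distributions nearly singular, so that the model has to extrapolate. Kernel ridge regression is a natural setting for this problem, since it is non-linear in the input and describes wide neural networks in the lazy regime [13].

Canatar, Bordelon and Pehlevan [6] proposed a closed formula for the out-of-distribution error of kernel regression, for any kernel and any pair of distributions. They derived it with the replica method, treating the features as Gaussian. Its in-distribution case is now a theorem for inner-product kernels on the sphere, at every polynomial sample size [17, 22]. Under a shift, exact results are available for linear regression and random features with $n$ proportional to $d$ [4, 19, 21]. To our knowledge, the validity of the formula for non-linear kernels under a shift has remained open in the polynomial regime.

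The obstacle is that a shift amplifies small errors. A polynomial of degree $j$ with unit norm on the training data can have size $d^{j/4}$ after a change of covariance, and $d^{j/2}$ at a single point. Thus, terms that an in-distribution analysis can discard may dominate the test error.

We resolve the question on the sphere by computing the bias and the variance at every test point (Theorem 1). We then:

- Identify when the replica formula is exact, and give an example where it is off by an arbitrarily large factor (Proposition 5.1).
- Show that the equivalence between kernel regression and polynomial projection [12] extends to covariance shifts below $n=d^{3/2}$, and fails at every larger non-integer exponent (Proposition 5.2).
- Prove a corrected formula for general training distributions, in which the effective ridge depends on the input (Theorem 2). The correction is needed already for Gaussian data (Proposition 6.2).

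None of these results assumes that the test distribution has a density with respect to the training one.

## 2 Related work

**Kernel regression in distribution.** The high-order part of an inner-product kernel acts as an additional ridge [11, 12]. On the sphere, for $d^\ell\ll n\ll d^{\ell+1}$, the predictor approaches the projection of the target on polynomials of degree at most $\ell$ [12]. The transitions $n\asymp d^\ell$ are treated in [22], non-asymptotic equivalents in [9, 17], and power-law anisotropy in [20]. On the sphere, the relative error in [17] is at best of order $d^{-1/2}$. Errors of this size can be amplified to diverging ones by a shift.

**Covariate shift.** Minimax rates under conditions on the density ratio are given in [14], and bounds for re-weighted kernel regression in high dimension in [8]. Exact asymptotics in the proportional regime are known for ridge regression [19] and for random features with Gaussian inputs [21]. For $n=\Theta(d)$, [4] prove that an over-parameterized random features model agrees with a linear ridge predictor on test points from any Lipschitz concentrated distribution. We allow all polynomial sample sizes and all test distributions on the sphere.

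**Corrections to the Gaussian prediction.** Malzahn and Opper [15] heuristically derived learning curves from self-consistent equations that depend on the input. The equations in Theorem 2 are of their type, and our contribution is to prove that they remain accurate under singular shifts. Sample-dependent weights also appear for elliptical random matrices [10]. For sample covariance matrices with independent entries, the fluctuations of bilinear forms of the resolvent are known, including a fourth-moment term [2, 18]. Our variance formula is a counterpart for non-linear kernels.

## 3 Preliminaries

**Notation.** We write $\|g\|_\pi$ for the norm of $L^2(\pi)$. The symbols $\|g\|_p$ and $\langle g,g'\rangle$ refer to $L^p(\mu)$ and $L^2(\mu)$, where $\mu$ is the training distribution. For vectors, $|x|$ is the Euclidean norm and $\hat x=x/|x|$. Constants $C,c>0$ depend only on the constants in the assumptions. In particular, they never depend on $n$, $d$ or the test point.

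**Setting.** We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$, with $x_i\sim\mu$ on a space $\mathcal X$, and $(z,y)$ denotes a fresh pair. Let $k$ be a measurable positive semi-definite kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. The predictor is
$$\hat f=\arg\min_{g\in\mathcal H}\ \sum_{i=1}^n\big(y_i-g(x_i)\big)^2+\lambda\|g\|_{\mathcal H}^2 .$$
The target $f$ is defined on all of $\mathcal X$ and satisfies $f(z)=\mathbb E[y\mid z]$. We set $\sigma^2=\mathbb E(y-f(z))^2$. For a test distribution $\nu$ with $f\in L^2(\nu)$, the out-of-distribution error is
$$\mathcal E(\nu)=\mathbb E\|\hat f-f\|_\nu^2 .$$

**Assumption 1 (Ridge and labels).** We have $\lambda>0$ and $k(x,x)\le B\lambda$ for all $x$. For each $p$, $\mathbb E|y|^p$ is bounded by a constant.

As the loss is not divided by $n$, this allows a ridge of order $1/n$ in the usual normalization. The target need not belong to $\mathcal H$.

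**The replica formula.** Let $(\eta_\alpha,\psi_\alpha)$ be the positive eigenvalues and orthonormal eigenfunctions of $k$ in $L^2(\mu)$. Let $\kappa$ be the positive solution of
$$\kappa=\lambda+\sum_\alpha\frac{\kappa\eta_\alpha}{\kappa+n\eta_\alpha},\tag{3.1}$$
and define
$$L_\alpha=\frac{n\eta_\alpha}{\kappa+n\eta_\alpha},\qquad f_\kappa=\sum_\alpha L_\alpha\langle f,\psi_\alpha\rangle\psi_\alpha,\qquad \gamma=\frac1n\sum_\alpha L_\alpha^2,\qquad \gamma_\nu=\frac1n\sum_\alpha L_\alpha^2\|\psi_\alpha\|_\nu^2 .$$
After collecting terms, Proposition 1 of [6] predicts that $\mathbb E\hat f\approx f_\kappa$ and that $\mathcal E(\nu)$ is close to
$$\mathcal E_{\rm rep}(\nu)=\|f-f_\kappa\|_\nu^2+\frac{\gamma_\nu}{1-\gamma}\Big(\sigma^2+\|f-f_\kappa\|_\mu^2\Big).\tag{3.2}$$

## 4 Precise analysis on the sphere

**Assumption 2 (Spherical data).** The distribution $\mu$ is uniform on the unit sphere $\mathcal X\subset\mathbb R^d$, with $d\ge3$, and $n\le d^q$ for a constant $q$. The kernel is a continuous function of $x\cdot z$, which may depend on $d$.

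Let $P_j$ be the projector on spherical harmonics of degree $j$, let $N_j$ be its rank, and let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. Indexing eigenvalues by degree, we have $k(x,z)=\sum_j\eta_jN_jQ_j(x\cdot z)$. Moreover, $\gamma_\nu=\gamma$ for every $\nu$.

Define the residual and the equivalent kernel by
$$r=y-f_\kappa(z),\qquad u_x(z)=\sum_jL_jN_jQ_j(x\cdot z),$$
and set
$$\Delta(x)=\frac1n\,\mathrm{Cov}\big(u_x(z)^2,\,r^2\big)+\frac{2\gamma-1}{1-\gamma}\cdot\frac{\big(\mathbb E[u_x(z)\,r]\big)^2}{n}.\tag{4.1}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then, for every point $x$ of the sphere,*
$$\big|\mathbb E\hat f(x)-f_\kappa(x)\big|\le\frac C{\sqrt n},\qquad \Big|\mathrm{Var}\,\hat f(x)-\frac{\gamma}{1-\gamma}\mathbb Er^2-\Delta(x)\Big|\le\frac C{\sqrt d}+\frac C{\sqrt n}.$$
*Consequently, for every test distribution $\nu$ on the sphere,*
$$\Big|\mathcal E(\nu)-\mathcal E_{\rm rep}(\nu)-\int\Delta\,d\nu\Big|\le\frac C{\sqrt d}+\frac{C\,(1+\|f-f_\kappa\|_\nu)}{\sqrt n}.\tag{4.2}$$

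In words, the replica method gives the right bias everywhere, and $\Delta$ is all that it misses in the variance. As $n,d\to\infty$, (4.2) determines the error up to $o(1)$ when it is bounded, and up to a factor $1+o(1)$ when it diverges. The first term of $\Delta$ has a simple meaning: the variance at $x$ is larger when the samples that influence $\hat f(x)$ most have large residuals.

**Proof sketch.** The argument has three steps.

*Step 1.* At any fixed point, the leverage of a new sample concentrates at rate $n^{-1/2}$. This allows us to write $\hat f(x)-f_\kappa(x)$ as a sum of centered terms, whose variance is explicit, plus a remainder $T(x)$ (Lemma B.3). The direct bound on $T(x)$ is only $O(1)$.

*Step 2.* Rotation invariance turns a bound on the mean of $T(x)$ into a Hilbert–Schmidt estimate. By duality, this gains a further factor $n^{-1/2}$ (Lemma C.1).

*Step 3.* Each sample changes $T(x)$ by order $n^{-1/2}$, but by nearly the same amount whatever its value. Hence, the variance of $T(x)$ vanishes (Lemmas C.2 and C.3). A linear equation for the second moment of the resolvent then gives (4.1).

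**The ridgeless case.** The high-order part of the kernel can supply the ridge required by Assumption 1.

**Proposition 4.1.** *Let Assumption 2 hold, with $k(x,x)\le1$, $\mathbb Ey^2\le C$ and $\lambda\ge0$. Let $k_0$ be the truncation of $k$ to degrees at most $m=\lceil10q\rceil$, and suppose that $a=\sum_{j>m}\eta_jN_j\ge c$. Let $\hat f_0$ be the predictor with kernel $k_0$ and ridge $\lambda+a$. Then, for every $\nu$, we have $\|\hat f-\hat f_0\|_\nu\le C/n$ with probability at least $1-C/n$.*

For $\lambda=0$, $\hat f$ is the minimum-norm interpolator. The pair $(k_0,\lambda+a)$ satisfies the ridge condition of Assumption 1. The proof follows the scheme of Theorem 2 in [4]: the high-order part becomes a ridge on the training set, and it is discarded at the test point by a second-moment bound.

## 5 Role of the test distribution

We now determine when $\Delta$ matters. For independent $x,x'\sim\nu$, let
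$$\zeta(\nu)=\big(\mathbb E(x\cdot x')^2\big)^{1/2}.$$

**Proposition 5.1.** *Let Assumptions 1 and 2 hold.*

*(i) For every $\nu$, $\ |\int\Delta\,d\nu|\le C\min(\gamma,\zeta(\nu))^{1/2}+C/n$.*

*(ii) For every integer $0\le\ell\le q$, $\ \gamma\le C(d^\ell/n+n/d^{\ell+1})$.*

*(iii) Fix $M>1$. Let $k(x,z)=x\cdot z$, $n=d$, $\lambda=1$, and $y=\mathbf 1\{M\le\sqrt d\,|z_1|\le M+1\}$. Let $\nu$ be the point mass at the first basis vector. Then $\mathcal E_{\rm rep}(\nu)$ has a positive limit, and $\liminf\mathcal E(\nu)/\mathcal E_{\rm rep}(\nu)\ge(M^2+1)/2$.*

Thus, the replica formula holds for all test distributions when $d^\ell\ll n\ll d^{\ell+1}$. It holds at all polynomial sample sizes when $\zeta(\nu)\to0$. It can fail when neither condition is met.

**Polynomial projection under a covariance shift.** Let $D=\lfloor(d-1)/2\rfloor$. Let $\nu_G$ be the centered Gaussian law whose coordinates have variance $1/d$, where the pairs $(x_{2i-1},x_{2i})$, $i\le D$, have correlation $1/2$ and all other correlations vanish. Let $\nu_S$ be the law of $\hat x$ for $x\sim\nu_G$. It satisfies
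$$\mathbb E_{x\sim\nu}(x\cdot v)^4\le C/d^2\quad\text{for all unit vectors }v.\tag{5.1}$$

**Proposition 5.2.** *Let Assumptions 1 and 2 hold, with $n=\lfloor d^q\rfloor$ for a non-integer $q>0$. Fix $\lambda>0$ and $k(x,z)=\sum_jh_j(x\cdot z)^j$, with summable coefficients $h_j>0$.*

*(i) If $q<3/2$, then $\mathbb E\|\hat f-P_{\le\lfloor q\rfloor}f\|_\nu^2\to0$ for all targets and all $\nu$ satisfying (5.1).*

*(ii) For each $j\ge2$, there is a unit-norm spherical harmonic $f=Y_j$ of degree $j$ such that*
$$\mathbb E\|\hat f-P_{\le\lfloor q\rfloor}f\|_{\nu_S}^2\ge c\,d^{\lfloor j/2\rfloor-2|q-j|}-o(1).$$
*In particular, choosing $|q-j|\le1/2$, the conclusion of (i) fails whenever $q\ge3/2$.*

For example, take $f=Y_2$ and $3/2<q<2$. In distribution, the predictor tends to zero, so the model appears to have learned nothing. Under $\nu_S$, its predictions diverge.

## 6 Role of the training distribution

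On the sphere, all inputs have the same expected leverage. In general they do not, and $\kappa$ has to be replaced by a function. Define
$$\|g\|_*^2=\lambda\|g\|_{\mathcal H}^2+n\|g\|_\mu^2,\qquad \rho(\nu)=\sup_{g\in\mathcal H\setminus\{0\}}\frac{\|g\|_\nu^2}{\|g\|_*^2}.$$
Under Assumption 1, $\rho(\nu)\le B$ for every $\nu$. Also, $\rho(\mu)\le1/n$.

**Assumption 3 (Data distribution, general).** For each $p\ge2$, there is a constant $M_p$ such that $\|g\|_p\le M_p\|g\|_*/\sqrt n$ for all $g\in\mathcal H$.

**Proposition 6.1.** *Assumptions 1 and 2 imply Assumption 3. It also holds for $k(x,z)=e^{-|x-z|^2/2}$, with $\lambda\ge c$ and $n\le d^q$, whenever $\mu$ is log-concave on $\mathbb R^d$ and $\mathbb Ezz^\top\preceq(C/d)I$. In the latter case, $\rho(\nu)\le C(\zeta(\nu)+d^{-1/2}+n^{-1})$.*

Given a weight $w:\mathcal X\to(0,1]$, let $\bar G$ be the reproducing kernel of $\mathcal H$ for the squared norm $\lambda\|g\|_{\mathcal H}^2+n\int wg^2\,d\mu$. We take $w$ to be the unique solution (see Lemma B.2) of
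$$w(x)=\frac1{1+\bar G(x,x)}.\tag{6.1}$$
Then, we set
$$\bar f(x)=n\int\bar G(x,z)w(z)f(z)\,d\mu(z),\qquad S[g](x)=n\int\bar G(x,z)^2w(z)^2g(z)\,d\mu(z).$$
Finally, let $e(z)=\mathbb E[(y-\bar f(z))^2\mid z]$ and $v=S(I-S)^{-1}e$.

**Theorem 2.** *Let Assumptions 1 and 3 hold. Then, for every test distribution $\nu$,*
$$\|\mathbb E\hat f-\bar f\|_\nu+\Big|\int\big(\mathrm{Var}\,\hat f(x)-v(x)\big)\,d\nu(x)\Big|\le C\Big(\sqrt{\rho(\nu)}+\frac1{\sqrt n}\Big).$$

In words, the mean predictor is a population ridge regression in which inputs of high leverage are down-weighted. For the Gaussian kernel and log-concave training data, Theorem 2 gives the bias and variance under every shift with $\zeta(\nu)\to0$.

If $w$ is constant, then $\bar f=f_\kappa$. In the next example, $w$ fluctuates by only $d^{-1/2}$, and yet this decides the out-of-distribution error.

**Proposition 6.2.** *Fix $h(t)=\sum_jh_jt^j$, with summable coefficients $h_j\ge0$ and $h_4>0$. Let*
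$$k(x,z)=s(x)s(z)\,h(\hat x\cdot\hat z),\qquad s(x)=\min(|x|,2),$$
*with $\mu=\mathcal N(0,I/d)$, $\lambda=1$ and $n=\lfloor d^{15/4}\rfloor$. There are noiseless targets satisfying Assumption 1 such that, as $d\to\infty$,*
$$\mathcal E(\mu)-\mathcal E_{\rm rep}(\mu)\to0,\qquad \mathcal E_{\rm rep}(\nu_G)\to0,\qquad \mathcal E(\nu_G)\ge c\sqrt d .$$

The tangent kernel of a two-layer ReLU network without biases has this form on $\{|x|\le2\}$, a set of probability $1-e^{-cd}$ under both distributions.

## 7 Conclusions

On the sphere, the out-of-distribution error of kernel regression is the replica prediction plus the explicit term $\int\Delta\,d\nu$. For other training distributions, agreement with the replica formula in distribution does not imply agreement under a shift, and the weights (6.1) are needed.

Two limitations remain. Our errors are additive, so they do not describe test errors that are smaller than the stated bounds. Moreover, off the sphere we obtain exact asymptotics only when $\rho(\nu)\to0$. Finding the analogue of $\Delta$ for general training distributions is a natural next step.

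## A Additional notation and tools

Except in the proof of Proposition 4.1, we replace $k$ by $k/\lambda$ and take $\lambda=1$. This leaves the predictor and its deterministic approximations unchanged. We assume $n\ge4$, since smaller values are absorbed in the constants.

We write $X\prec a$, or $X=O_\prec(a)$, if $(\mathbb E|X|^p)^{1/p}\le C_p\,a$ for every $p$, uniformly in any fixed points on which $X$ depends. By Hölder's and Jensen's inequalities, such bounds can be multiplied, and they are preserved by conditional expectations. In particular, they are preserved by integration over a fresh point.

A kernel $G$ acts on functions by $G[g](x)=\int G(x,z)g(z)\,d\mu(z)$. Let $\phi_x=k(x,\cdot)$. For $J\subset\{1,\dots,n\}$ with $|J|\le2$, define
$$R^J=\Big(I+\sum_{i\notin J}\phi_{x_i}\otimes\phi_{x_i}\Big)^{-1},\qquad G^J(x,z)=\langle\phi_x,R^J\phi_z\rangle_{\mathcal H},\qquad W^J(z)=\frac1{1+G^J(z,z)}.$$
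We omit $J$ when it is empty, and write $Ji$ for $J\cup\{i\}$. For $i\notin J$, the Sherman–Morrison formula gives
$$\begin{aligned}G^J(x,z)&=G^{Ji}(x,z)-W^{Ji}(x_i)\,G^{Ji}(x,x_i)\,G^{Ji}(x_i,z),\\ G^J(x,x_i)&=W^{Ji}(x_i)\,G^{Ji}(x,x_i).\end{aligned}\tag{A.1}$$
For measurable $t:\mathcal X\to[0,B]$, let
$$w_t=\frac1{1+t},\qquad R_t=\Big(I+n\int w_t(z)\,\phi_z\otimes\phi_z\,d\mu\Big)^{-1},\qquad G_t(x,z)=\langle\phi_x,R_t\phi_z\rangle_{\mathcal H}.$$

We use four standard facts.

**(F1)** Let $F$ be a function of independent samples, and let $F^i$ not depend on the $i$-th one. For $p\ge2$,
$$\|F-\mathbb EF\|_{L^p}^2\le C_p\sum_i\|F-F^i\|_{L^p}^2 .$$
This is Burkholder's inequality [5] applied to the Doob martingale of $F$.

**(F2)** If $\mu$ is uniform on a sphere [3] or log-concave [7], every polynomial $P$ of degree at most $m$ satisfies $\|P\|_p\le C_{m,p}\|P\|_2$.

**(F3)** The kernel of $P_j$ is $N_jQ_j(x\cdot z)$. The $N_j$ are increasing, with $N_1=d$ and $N_j\asymp d^j$ for fixed $j$. Moreover, $Q_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\theta_1)^j$, where $\theta$ is a uniform unit vector in $\mathbb R^{d-1}$ [1]. It follows that
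$$|Q_j(t)|\le|t|+(d-1)^{-1/2}\quad(j\ge1),\qquad \Big|\sum_jc_jP_jg(x)\Big|^2\le\|g\|_2^2\sum_jc_j^2N_j .$$
For a fixed kernel $\sum_jh_j(x\cdot z)^j$ with $h_j\ge0$, we also get $\eta_jN_j\ge h_j-o(1)$. Indeed, each power is a positive semi-definite kernel, and the leading coefficient of $Q_j$ tends to $1$.

**(F4)** If $g$ has norm at most $1$ in the RKHS of $k'$, then $\|g\|_\pi^2\le\|k'\|_{\pi\otimes\pi}$ for every distribution $\pi$. This bounds the operator norm of $k'$ by its Hilbert–Schmidt norm.

## B Proofs for general training distributions

Assumptions 1 and 3 are in force until the end of the proof of Theorem 2.

**Lemma B.1.** *For each $J$, there is $\Gamma\ge1$, depending only on the samples outside $J$, such that $\Gamma\prec1$ and, for all $x$, $g$ and $p\ge2$,*
$$\|G^J(x,\cdot)\|_p\le\frac{C_p\Gamma}{\sqrt n},\qquad \|G^J[g]\|_p\le\frac{C_p\Gamma}n\|g\|_2,\qquad \|G^J[g]\|_\nu\le\Gamma\sqrt{\frac{\rho(\nu)}n}\,\|g\|_2.\tag{B.1}$$
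*The same bounds hold for $G_t$, with $\Gamma=1+B$.*

*Proof.* Let $A=I+n\int\phi_z\otimes\phi_z\,d\mu$, so that $\|g\|_*=\|A^{1/2}g\|_{\mathcal H}$. Set $\Gamma=\max(1,\|A^{1/2}R^JA^{1/2}\|)$. We have $\|A^{-1/2}\phi_x\|_{\mathcal H}\le\sqrt B$ and
$$\Big\|A^{-1/2}\int\phi_z\,g(z)\,d\mu\Big\|_{\mathcal H}=\sup_{\|g'\|_*\le1}\langle g',g\rangle\le\frac{\|g\|_2}{\sqrt n}.$$
Thus, $\|G^J(x,\cdot)\|_*\le\Gamma\sqrt B$ and $\|G^J[g]\|_*\le\Gamma\|g\|_2/\sqrt n$. Assumption 3 and the definition of $\rho$ give (B.1). For $G_t$, use $R_t\preceq(1+B)A^{-1}$.

We bound $\Gamma$ by the small-ball method [16]. For $\epsilon_0\le1$, let
$$\mathcal G=\{g:\|g\|_2=1,\ \|g\|_{\mathcal H}\le\epsilon_0\sqrt n\}.$$
On $\mathcal G$ we have $\|g\|_4\le\sqrt2M_4$. By the Paley–Zygmund inequality, $\mathbb E\min(g(z)^2,1)\ge4c$, with $c$ independent of $\epsilon_0$. By symmetrization and contraction, the empirical mean of $\min(g^2,1)$ over the samples outside $J$ has expected uniform deviation at most $C\epsilon_0\sqrt B$ on $\mathcal G$. Choose $\epsilon_0$ so that this is at most $c$. By the bounded differences inequality, with probability at least $1-e^{-c^2n}$, all $g\in\mathcal G$ satisfy $\sum_{i\notin J}g(x_i)^2\ge cn$.

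If $g$ is not a multiple of an element of $\mathcal G$, then $n\|g\|_2^2\le\epsilon_0^{-2}\|g\|_{\mathcal H}^2$. Hence, on the event above, $A\preceq C(R^J)^{-1}$ and $\Gamma\le C$. Since $\Gamma\le1+nB$ always, we conclude that $\Gamma\prec1$. ∎

We will use the following consequences repeatedly. Let $g$ be a random function with $\|g\|_2\prec a$. If $z\sim\mu$ is independent of $(G^J,g)$, then
$$G^J(x,z)\prec n^{-1/2},\qquad G^J[g](z)\prec a/n.\tag{B.2}$$
By (A.1), for fixed $x,x'$ and for $g$ not depending on the $i$-th sample,
$$(G^J-G^{Ji})(x,x')\prec n^{-1},\qquad (G^J-G^{Ji})[g](x)\prec a\,n^{-3/2}.\tag{B.3}$$

**Lemma B.2.** *The map $\Phi t(x)=G_t(x,x)$ has a unique fixed point $\bar t$, and $\|t-\bar t\|_\infty\le C\|t-\Phi t\|_\infty$ for all $t$. Thus, $w=w_{\bar t}$ is the unique solution of (6.1). Furthermore, $W^J(x)-w(x)\prec n^{-1/2}$.*

*Proof.* Consider the complete metric $\sup_x|\log(1+t(x))-\log(1+t'(x))|$, which is equivalent to the uniform one. If $t,t'$ are at distance $a$, then $e^{-a}R_{t'}\preceq R_t\preceq e^aR_{t'}$. So $\Phi t$ and $\Phi t'$ take values in $[0,B]$ and are within a factor $e^a$ of each other. The derivative of $u\mapsto\log(1+e^u)$ is at most $B/(1+B)$ for $e^u\le B$. Hence, $\Phi$ is a contraction, which proves the claims on $\bar t$ and $w$.

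The identity $R-R_t=R(R_t^{-1}-R^{-1})R_t$ and (A.1) give, for a fresh $z$,
$$\mathbb EG(x,x)-\Phi t(x)=n\,\mathbb E\Big[\big(w_t(z)G(x,z)-W^1(z)G^1(x,z)\big)\,G_t(z,x)\Big].\tag{B.4}$$
Take $t(x)=\mathbb EG(x,x)$. By (B.3) and (F1), $G^J(x,x)-t(x)\prec n^{-1/2}$. Thus, the inner parenthesis in (B.4) is $O_\prec(1/n)$, while $G_t(z,x)\prec n^{-1/2}$. We get $\|t-\Phi t\|_\infty\le Cn^{-1/2}$, and therefore $G^J(x,x)-\bar t(x)\prec n^{-1/2}$. ∎

For a deterministic function $r$ of a pair $(z,y)$, write $r_i=r(x_i,y_i)$, $\bar r(z)=\mathbb E[r\mid z]$ and $e_r(z)=\mathbb E[r^2\mid z]$. Define
$$\delta_r(x)=\sum_iG(x,x_i)\,r_i-n\,G[w\bar r](x).$$
The resolvent identity above, with $t=\bar t$, gives
$$G(\cdot,z)-\bar G(\cdot,z)=-\delta_{\bar G(\cdot,z)},\qquad G[g]-\bar G[g]=-\delta_{\bar G[g]}.\tag{B.5}$$
For $r=y-\bar f(z)$, the definition of $\bar f$ is equivalent to $\bar f=n\int\phi_z\,w\bar r\,d\mu$. Since $\hat f-\bar f=R(\sum_i\phi_{x_i}r_i-\bar f)$, we obtain
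$$\hat f-\bar f=\delta_{y-\bar f}.\tag{B.6}$$
Note that $y-\bar f(z)\prec1$, by (B.1).

**Lemma B.3.** *Let $r\prec1$. Then $\delta_r(x)=Z(x)+T(x)+O_\prec(n^{-1/2})$, where*
$$T(x)=n\,G[(W-w)\bar r](x),\qquad \mathbb EZ(x)=0,\qquad \mathbb EZ(x)^2=I_1(x)-I_2(x)+I_3(x)+O(n^{-1/2}).$$
*Here, for fresh independent $z,z'$,*
$$\begin{aligned}I_1(x)&=n\,\mathbb E\big[G(x,z)^2\,w(z)^2e_r(z)\big],\\ I_2(x)&=n\,\mathbb E\big[G[w\bar r](x)^2\big],\\ I_3(x)&=n^2\,\mathbb E\big[G(x,z)\,G(z,z')^2\,G(z',x)\,(w^2\bar r)(z)\,(w^2\bar r)(z')\big].\end{aligned}$$
*In particular, $\mathbb EZ(x)^2\le C$ and $\mathbb E\delta_r(x)^2\le C$.*

*Proof.* Let $\mathbb E_i$ integrate the $i$-th sample. Set
$$U_i=G(x,x_i)r_i=G^i(x,x_i)W^i(x_i)r_i,\qquad Z_i=U_i-\mathbb E_iU_i,\qquad Z=\sum_iZ_i .$$
By (B.3) and Lemma B.2,
$$\mathbb E_iU_i-G[w\bar r](x)=G^i[(W^i-w)\bar r](x)+(G^i-G)[w\bar r](x)=\frac{T(x)}n+O_\prec(n^{-3/2}).$$
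Summing over $i$ gives the decomposition. Since $T(x)\prec1$ and $G[w\bar r](x)\prec n^{-1/2}$, the same display gives $n\mathbb E(\mathbb E_1U_1)^2=I_2+O(n^{-1/2})$. Replacing $W^1$ by $w$, then $x_1$ by a fresh point, and then $G^1$ by $G$, we get $n\mathbb EU_1^2=I_1+O(n^{-1/2})$.

For the cross terms, we use a discrete form of the Skorokhod isometry. Let
$$Z_1'=(1-\mathbb E_1)\big[G^2(x,x_1)r_1\big],\qquad Z_2'=(1-\mathbb E_2)\big[G^1(x,x_2)r_2\big].$$
The variable $Z_1'$ does not depend on the second sample, and $Z_2'$ does not depend on the first. So $\mathbb EZ_1'Z_2=\mathbb EZ_1Z_2'=\mathbb EZ_1'Z_2'=0$, and
$$\mathbb EZ_1Z_2=\mathbb E(Z_1-Z_1')(Z_2-Z_2').$$
By (A.1), (B.3) and Lemma B.2,
$$(G-G^2)(x,x_1)\,r_1=-W^2(x_2)\,G^2(x,x_2)\,W^{12}(x_1)\,G^{12}(x_1,x_2)\,r_1=X_{12}+O_\prec(n^{-3/2}),$$
where
$$X_{12}=-w(x_1)w(x_2)\,G^{12}(x,x_2)\,G^{12}(x_1,x_2)\,r_1\prec n^{-1}.$$
By (B.2), $\mathbb E_1X_{12}=-w(x_2)G^{12}(x,x_2)\,G^{12}[w\bar r](x_2)\prec n^{-3/2}$. Hence, $Z_1-Z_1'=X_{12}+O_\prec(n^{-3/2})$, and symmetrically for $Z_2$. It follows that
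$$\mathbb EZ_1Z_2=\mathbb EX_{12}X_{21}+O(n^{-5/2})=I_3/n^2+O(n^{-5/2}).$$
In the last step, we replaced $x_1,x_2$ by fresh points and then $G^{12}$ by $G$. To conclude, write $\mathbb EZ^2=n\mathbb EZ_1^2+n(n-1)\mathbb EZ_1Z_2$, and note that $I_1,I_2,I_3$ are bounded by (B.2). ∎

**Proof of Theorem 2.** The operator $S$ is self-adjoint on $L^2(w^2\mu)$ and has a non-negative kernel. The reproducing property of $\bar G$ gives
$$S[1/w](x)=n\int\bar G(x,z)^2w(z)\,d\mu\le\bar G(x,x)\le\frac B{1+B}\cdot\frac1{w(x)}.$$
By Schur's test,
$$\|S\|\le B/(1+B),\tag{B.7}$$
so $(I-S)^{-1}$ is bounded.

Let $\rho=\rho(\nu)$, $\epsilon=\sqrt\rho+n^{-1/2}$ and $r\prec1$. The last bound of (B.1) and Lemma B.2 give $\mathbb E\|T\|_\nu^2\le C\rho$ and $\int I_2\,d\nu\le C\rho$. For $I_3$, consider the positive semi-definite kernel
$$H(z,z')=\int G(x,z)G(x,z')\,d\nu(x).$$
By (B.1), its operator norm on $L^2(\mu)$ is at most $\Gamma^2\rho/n$, and its trace is at most $C\Gamma^2/n$. So $\|H\|_{\mu\otimes\mu}\le C\Gamma^2\sqrt\rho/n$. Since $G(z,z')^2\bar r(z)\bar r(z')\prec1/n$, Cauchy–Schwarz gives $|\int I_3\,d\nu|\le C\sqrt\rho$. Setting $m(z)=n\mathbb E\|G(\cdot,z)\|_\nu^2$, Lemma B.3 yields
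$$\|\mathbb E\delta_r\|_\nu\le C\epsilon,\qquad \mathbb E\|\delta_r\|_\nu^2=\int m\,w^2e_r\,d\mu+O(\epsilon).\tag{B.8}$$

It remains to identify $m$. Let $\bar m(z)=n\|\bar G(\cdot,z)\|_\nu^2$, so that $\int\bar m\,d\mu\le C$. For fixed $z$, apply (B.8) to $r=\sqrt n\,\bar G(\cdot,z)$, whose moments are bounded uniformly in $z$. Expanding the square in (B.5), we get
$$\big|m(z)-\bar m(z)-S[m](z)\big|\le C\epsilon\big(1+\sqrt{\bar m(z)}\big).$$
By (B.7), $\|m-(I-S)^{-1}\bar m\|_2\le C\epsilon$. As $S$ is self-adjoint,
$$\int m\,w^2e\,d\mu=\int\bar m\,w^2\,(I-S)^{-1}e\,d\mu+O(\epsilon)=\int v\,d\nu+O(\epsilon).$$
The theorem follows from (B.6) and (B.8). ∎

**Proof of Proposition 6.1.** On the sphere, split $g=g_0+g_1$ into degrees at most $m$ and larger than $m$. By (F2), $\|g_0\|_p\le C_{m,p}\|g\|_2$. Also, $\|g_1\|_\infty^2\le B\|g\|_{\mathcal H}^2$ and $\|g_1\|_2^2\le B\|g\|_{\mathcal H}^2/N_{m+1}$. Interpolating,
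$$\|g_1\|_p\le\sqrt B\,N_{m+1}^{-1/p}\|g\|_{\mathcal H}\le C_pn^{-1/2}\|g\|_{\mathcal H}\qquad\text{for }m=\lceil pq/2\rceil .$$

For the Gaussian kernel, it suffices to treat $\lambda=1$. Write $k=k_0+k_1$, where
$$k_0(x,z)=e^{-|x|^2/2-|z|^2/2}\sum_{j\le m}(x\cdot z)^j/j!,\qquad |k_1(x,z)|\le|x\cdot z|^{m+1}.$$
Accordingly, $g=g_0+g_1$, where $g_0=e^{-|x|^2/2}P$ with $\deg P\le m$, and $g_1$ has norm at most $\|g\|_{\mathcal H}$ in the RKHS of $k_1$.

By (F2) for $\mu\otimes\mu$ and by (F4), $\|g_1\|_2^2\le C_md^{-(m+1)/2}\|g\|_{\mathcal H}^2$. Interpolating with $\|g_1\|_\infty\le\|g\|_{\mathcal H}$ gives $\|g_1\|_p\le C_pn^{-1/2}\|g\|_{\mathcal H}$ for $m=\lceil pq\rceil$. Next, (F2) and Markov's inequality give a constant $a$ such that $\mathbb E[P(z)^2\mathbf 1_{|z|>a}]\le\|P\|_2^2/2$. Therefore,
$$\|g_0\|_p\le\|P\|_p\le C\|P\|_2\le C'\|g_0\|_2\le C'(\|g\|_2+\|g_1\|_2),$$
which proves Assumption 3.

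Finally, take $m=0$, so that $P$ is a constant. The last display gives $|P|\le C(\|g\|_2+d^{-1/4}\|g\|_{\mathcal H})$. By (F4), $\|g\|_\nu\le|P|+\zeta(\nu)^{1/2}\|g\|_{\mathcal H}$, which is the bound on $\rho$. ∎

## C Proofs for the sphere

Under Assumptions 1 and 2, Appendix B applies by Proposition 6.1. By uniqueness, $w$ is rotation invariant, hence constant, and (6.1) becomes (3.1) with $\kappa=1/w$. Thus,
$$\bar f=f_\kappa,\qquad u_x=nw\,\bar G(x,\cdot),\qquad S(x,z)=u_x(z)^2/n,\qquad S[1]=\gamma\le B/(1+B).$$
Throughout, $\epsilon=d^{-1/2}+n^{-1/2}$, the point $x$ is fixed, and $r\prec1$ is arbitrary.

**Lemma C.1.** *We have $|\mathbb ET(x)|\le Cn^{-1/2}$, and hence $|\mathbb E\delta_r(x)|\le Cn^{-1/2}$.*

*Proof.* For $J=\emptyset$ or $J=\{1\}$, let $\Xi^J(x,z)=\mathrm{Cov}(G^J(x,z),W^J(z))$, with $x,z$ fixed. For deterministic $g$, (B.3) and (F1) give $\mathrm{Var}\,G^J[g](z)\le C\|g\|_2^2/n^2$. Also, $\mathrm{Var}\,W^J(z)\le C/n$. Therefore,
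$$\|\Xi^J\|_{\mu\otimes\mu}^2=\int\mathrm{Cov}\Big(G^J[\Xi^J(\cdot,z)](z),\,W^J(z)\Big)d\mu(z)\le Cn^{-3/2}\|\Xi^J\|_{\mu\otimes\mu}.$$
By rotation invariance, $\|\Xi^J(x,\cdot)\|_2$ does not depend on $x$. So, for every $x$,
$$\|\Xi^J(x,\cdot)\|_2\le Cn^{-3/2}.\tag{C.1}$$

Define the constant $t$ by $w_t=\mathbb EW^1(z)$. Then (B.4) reads
$$\mathbb EG(x,x)-\Phi t=nw_t\,\mathbb E\,(G-G^1)[G_t(\cdot,x)](x)-n\,\langle\Xi^1(x,\cdot),G_t(\cdot,x)\rangle .$$
Both terms are $O(1/n)$, by (B.3), (C.1) and $\|G_t(\cdot,x)\|_2\le Cn^{-1/2}$. Since $\mathrm{Var}\,G^1(x,x)\le C/n$, a second-order Taylor expansion and (B.3) give $t=\mathbb EG(x,x)+O(1/n)$. Thus, $|t-\Phi t|\le C/n$. Lemma B.2 and (B.3) then yield $|\mathbb EW(z)-w|\le C/n$. Finally,
$$\mathbb ET(x)=n\,\langle\Xi(x,\cdot),\bar r\rangle+n\,(\mathbb EW-w)\,\mathbb EG[\bar r](x)=O(n^{-1/2}).\qquad∎$$

Define the random kernel $K$, the random function $b$, and the number $\beta$ by
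$$K(z,z')=nw^2G(z,z')^2,\qquad b(z)=\sqrt n\,w\,G(x,z)\,\bar r(z),\qquad \beta=\frac{\mathbb E[u_x(z)\,r]}{\sqrt n}.$$
Let $K^i,b^i$ be the same objects with $G^i$ in place of $G$. The kernel $\bar K=\mathbb EK$ is rotation invariant, so $\bar\gamma=\bar K[1]$ is a constant. By (B.1), $|\beta|$ and $\bar\gamma$ are bounded, and $\|b\|_2\prec1$. In this notation,
$$I_1=\bar K[e_r](x),\qquad I_2=\mathbb E\langle b,1\rangle^2,\qquad I_3=\mathbb E\langle b,K[b]\rangle .$$
Both $\bar K$ and $S$ have bounded Hilbert–Schmidt norm. Each acts as a scalar on the harmonics of degree $j$, and $N_j\ge d$ for $j\ge1$. Hence,
$$\|\bar K[g]\|_2+\|S[g]\|_2\le Cd^{-1/2}\|g\|_2\qquad\text{whenever }\langle g,1\rangle=0.\tag{C.2}$$

**Lemma C.2.** *We have*
$$\mathbb E(\langle b,1\rangle-\beta)^2\le C/n,\qquad \mathbb E\|K[b]-K^i[b^i]\|_2^2\le C/n^2,\qquad \mathbb E\|K[b]-\bar\gamma\beta\|_2^2\le C\epsilon^2 .$$

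*Proof.* By (B.5), $\langle b,1\rangle-\beta=-\sqrt n\,w\,\delta_{\bar G[\bar r]}(x)$. As $\bar G[\bar r](z)\prec1/n$, Lemma B.3 gives the first bound.

Let $g$ not depend on the $i$-th sample. By (A.1),
$$\big|(K-K^i)[g](z)\big|\le2n\,|G^i(z,x_i)|\,\big|G^i[G^i(z,\cdot)g](x_i)\big|+n\,G^i(z,x_i)^2\,\|G^i(x_i,\cdot)\|_4^2\,\|g\|_2 .$$
We take the $L^2$ norm in $x_i$, using Hölder's inequality and (B.1). The first term is at most $C\Gamma^2n^{-1/2}\|G^i(z,\cdot)g\|_2$, and the second is at most $C\Gamma^4\|g\|_2/n$. By Fubini's theorem, $\int\|G^i(z,\cdot)g\|_2^2\,d\mu(z)\le C\Gamma^2\|g\|_2^2/n$. Thus,
$$\mathbb E_i\|(K-K^i)[g]\|_2^2\le C\Gamma^8\|g\|_2^2/n^2.\tag{C.3}$$
Now write
$$K[b]-K^i[b^i]=(K-K^i)[b^i]+K^i[b-b^i]+(K-K^i)[b-b^i].$$
The first term is controlled by (C.3). The second, evaluated at $z$, equals $\sqrt n\,w\,(G-G^i)[K^i(z,\cdot)\bar r](x)$, which is $O_\prec(1/n)$ by (B.3). The third is also $O_\prec(1/n)$, since $(K-K^i)(z,z')$ and $(b-b^i)(z')$ are both $O_\prec(n^{-1/2})$ for a fresh $z'$. This proves the second bound.

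Applying (F1) at each $z$ and integrating, we obtain, for deterministic $g$,
$$\mathbb E\|K[b]-\mathbb EK[b]\|_2^2\le C/n,\qquad \mathbb E\|K[g]-\bar K[g]\|_2^2\le C\|g\|_2^2/n .$$
For $\|g\|_2=1$, the symmetry of $K$, (C.2) and the first bound of the lemma then give
$$\langle g,\mathbb EK[b]\rangle=\mathbb E\langle K[g],b\rangle=\mathbb E\langle\bar K[g],b\rangle+O(n^{-1/2})=\langle g,1\rangle\,\bar\gamma\beta+O(\epsilon).$$
So $\|\mathbb EK[b]-\bar\gamma\beta\|_2\le C\epsilon$, and the third bound follows. ∎

**Lemma C.3.** *We have $\mathrm{Var}\,T(x)\le C\epsilon^2$.*

*Proof.* We can write $T=T(x)=(\sqrt n/w)\langle b,W-w\rangle$. Let $T^i=(\sqrt n/w)\langle b^i,W^i-w\rangle$. Then
$$\frac w{\sqrt n}(T-T^i)=\langle b-b^i,W^i-w\rangle+\langle b-b^i,W-W^i\rangle+\langle b^i,W-W^i\rangle .$$
The first term equals $\sqrt n\,w\,(G-G^i)[(W^i-w)\bar r](x)$, which is $O_\prec(n^{-3/2})$ by (B.3). The second is $O_\prec(n^{-3/2})$, because $W-W^i\prec1/n$. For the third, (A.1) and Lemma B.2 give
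$$W(z)-W^i(z)=W(z)W^i(z)W^i(x_i)\,G^i(z,x_i)^2=\frac wn\,K^i(x_i,z)+O_\prec(n^{-3/2}).$$
Therefore,
$$T-T^i=n^{-1/2}K^i[b^i](x_i)+O_\prec(1/n).$$
Since $x_i$ is independent of $K^i[b^i]$, Lemma C.2 yields
$$\mathbb E\big(T-T^i-n^{-1/2}\bar\gamma\beta\big)^2\le C\epsilon^2/n .$$
We conclude by (F1), applied with $F^i=T^i+n^{-1/2}\bar\gamma\beta$. ∎

**Proof of Theorem 1.** The bound on the mean follows from (B.6) and Lemma C.1.

By Lemma C.2, $I_2=\beta^2+O(\epsilon)$ and $I_3=\bar\gamma\beta^2+O(\epsilon)$. By Lemmas C.1 and C.3, $\mathbb ET(x)^2\le C\epsilon^2$. Thus, for every $r\prec1$, Lemma B.3 gives
$$\mathbb E\delta_r(x)^2=\bar K[e_r](x)+(\bar\gamma-1)\beta^2+O(\epsilon).\tag{C.4}$$

To identify $\bar K$, fix $z$ and apply (C.4) to $r=\sqrt n\,w\,\bar G(\cdot,z)$. In this case, $e_r=S(\cdot,z)$ and $\beta=nw^2\,\bar G[\bar G(x,\cdot)](z)$. By (B.1), the $L^4$ norm of $\beta$ as a function of $z$ is $O(n^{-1/2})$. By (B.5),
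$$\bar K(x,z)=S(x,z)-2\sqrt n\,w\,\bar G(x,z)\,\mathbb E\delta_r(x)+\mathbb E\delta_r(x)^2 .$$
Together with Lemma C.1, this gives $\|(I-S)[\bar K(x,\cdot)]-S(x,\cdot)\|_2\le C\epsilon$. The function $S(x,\cdot)$ has mean $\gamma$. By (B.7) and (C.2), we obtain
$$\Big\|\bar K(x,\cdot)-S(x,\cdot)-\frac{\gamma^2}{1-\gamma}\Big\|_2\le C\epsilon,\qquad \bar\gamma=\frac\gamma{1-\gamma}+O(\epsilon).$$

We now take $r=y-f_\kappa(z)$ in (C.4):
$$\mathrm{Var}\,\hat f(x)=\frac{\mathbb E[u_x(z)^2r^2]}n+\frac{\gamma^2}{1-\gamma}\mathbb Er^2+\frac{2\gamma-1}{1-\gamma}\beta^2+O(\epsilon).$$
As $\mathbb Eu_x(z)^2=n\gamma$, this is the claimed variance. Integrating the bias–variance decomposition against $\nu$ gives (4.2). ∎

**Proof of Proposition 4.1.** Let $k_1=k-k_0$. For every $x$, we have $k_1(x,x)=a$ and
$$\|k_1(x,\cdot)\|_2^2=\sum_{j>m}\eta_j^2N_j\le1/N_{m+1}\le Cn^{-10}.$$
By Markov's inequality, with probability at least $1-C/n$,
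$$\sum_{i\ne j}k_1(x_i,x_j)^2\le n^{-7},\qquad \sum_i\|k_1(\cdot,x_i)\|_\nu^2\le n^{-8},\qquad \sum_iy_i^2\le n^2 .$$
On this event, the regularized Gram matrices of $(k,\lambda)$ and $(k_0,\lambda+a)$ differ by at most $n^{-7/2}$ in operator norm, and the second is at least $cI$. We may assume that $n$ is large. Then the dual coefficients $\alpha,\alpha_0$ of the two predictors satisfy $|\alpha|\le Cn$ and $|\alpha-\alpha_0|\le Cn^{-5/2}$. The claim follows by applying Cauchy–Schwarz to
$$\hat f-\hat f_0=\sum_i\alpha_i\,k_1(\cdot,x_i)+\sum_i(\alpha-\alpha_0)_i\,k_0(\cdot,x_i).\qquad∎$$

## D Proofs for the consequences and examples

**Proof of Proposition 5.1.** *(i)* Let $U=u_x/\sqrt n$. Then $\|U\|_2^2=\gamma$, and $\|U\|_4\le C$ by (B.1). Hölder's inequality gives $\mathbb E[U^2r^2]\le C\|U\|_2\|U\|_4$ and $(\mathbb E[Ur])^2\le C\gamma$. So $|\Delta(x)|\le C\sqrt\gamma$.

For the other bound, note that $\zeta=\zeta(\nu)\ge d^{-1/2}$ on the sphere. By (F3), $\|Q_j(x\cdot x')\|_{\nu\otimes\nu}\le C\zeta$ for all $j\ge1$. Write $S(x,z)=\sum_js_jN_jQ_j(x\cdot z)$, where $\sum_js_j^2N_j\le C$. The first term of $\Delta(x)$ is $\langle S(x,\cdot)-\gamma,e_r\rangle$, and
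$$\Big\|\int\big(S(x,\cdot)-\gamma\big)\,d\nu(x)\Big\|_2^2=\sum_{j\ge1}s_j^2N_j\,\mathbb E_{\nu\otimes\nu}Q_j(x\cdot x')\le C\zeta .$$
For the second term, the function $x\mapsto\mathbb E[u_xr]/\sqrt n$ has norm at most $\|\bar r\|_2$ in the RKHS of $n^{-1}\sum_jL_j^2N_jQ_j$. By (F4), its squared $L^2(\nu)$ norm is at most $C(1/n+\zeta)$.

*(ii)* We have $L_j\le\min(1,n\eta_j)$ and $\sum_j\eta_jN_j\le B$. Hence,
$$\sum_{j\le\ell}L_j^2N_j\le Cd^\ell,\qquad \sum_{j>\ell}L_j^2N_j\le\frac{B^2n^2}{N_{\ell+1}}.\tag{D.1}$$

*(iii)* Here $\kappa=1+\kappa/(1+\kappa)$, so $\gamma=(1+\kappa)^{-2}$ is a constant in $(0,1/2)$. The target is even, so $f_\kappa=0$ and $\mathbb E[u_xr]=0$. For large $d$, it vanishes at the test point. Thus, $\mathcal E_{\rm rep}(\nu)=\gamma\,\mathbb Ef/(1-\gamma)$, and $\mathbb Ef$ has a positive limit. Since $u_x(z)^2/n=\gamma\,dz_1^2$,
$$\Delta(x)=\gamma\,\mathbb E\big[(dz_1^2-1)f(z)\big]\ge\gamma(M^2-1)\,\mathbb Ef .$$
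The claim follows from (4.2). ∎

**Lemma D.1.** *For each $j\ge2$ and large $d$, there is a unit-norm spherical harmonic $Y_j$ of degree $j$ such that $|Y_j(\hat x)|\ge c\,d^{\lfloor j/2\rfloor/2}$ with probability at least $1/2$ under $x\sim\nu_G$.*

*Proof.* Let $m=\lfloor j/2\rfloor$ and
$$P(x)=x_d^{\,j-2m}\sum_{I\subset\{1,\dots,D\},\ |I|=m}\ \prod_{i\in I}x_{2i-1}x_{2i}.$$
This polynomial is homogeneous and multilinear, hence harmonic. Its monomials are orthogonal on the sphere, so its squared norm there is
$$\binom Dm\Big/\big(d(d+2)\cdots(d+2j-2)\big)\asymp d^{m-j}.$$
Let $Y_j$ be its normalization. Under $\nu_G$, the variables $d\,x_{2i-1}x_{2i}$ are i.i.d. with mean $1/2$. By the law of large numbers for U-statistics, the sum in $P$ tends to $4^{-m}/m!$ in probability. Also, $|x|\to1$ and $\sqrt d\,x_d$ is standard Gaussian. Thus, with probability at least $1/2$,
$$|Y_j(\hat x)|\ge c\,d^{(j-m)/2}\,d^{-(j-2m)/2}=c\,d^{m/2}.\qquad∎$$

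**Proof of Proposition 5.2.** We first check (5.1) for $\nu_S$. We have $\hat x=\Sigma^{1/2}\theta/|\Sigma^{1/2}\theta|$, where $\theta$ is uniform on the sphere and $I/2\preceq\Sigma\preceq3I/2$. Hence, $|\hat x\cdot v|\le\sqrt2\,|\theta\cdot\Sigma^{1/2}v|$, which gives the bound.

By (F3), $\eta_j\asymp d^{-j}$ for fixed $j$. Since $1\le\kappa\le1+B$,
$$\big|L_j-\mathbf 1\{j<q\}\big|\asymp d^{-|q-j|}.\tag{D.2}$$
By Theorem 1 and Proposition 5.1, $\mathbb E\|\hat f-f_\kappa\|_\nu^2\to0$ uniformly in $\nu$. So it suffices to study $f_\kappa$.

*(i)* By (5.1), $\|P_0f\|_\nu+\|P_1f\|_\nu\le C$. By (D.2), these two degrees contribute $o(1)$. Since $Q_2(t)=(dt^2-1)/(d-1)$, (F4) and (5.1) give $\|P_2f\|_\nu^2\le CN_2/d\le Cd$. Thus, $L_2\|P_2f\|_\nu\le Cn/d^{3/2}\to0$. By (F3) and (D.1), the sum over $j\ge3$ is also at most $Cn/d^{3/2}$, uniformly on the sphere.

*(ii)* The target $Y_j$ has bounded moments by (F2), and $f_\kappa=L_jY_j$. The claim follows from (D.2) and Lemma D.1. ∎

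**Proof of Proposition 6.2.** We work on $\mathbb R^d\setminus\{0\}$. Let $\eta_j$ be the eigenvalues of $h(x\cdot z)$ on the sphere, so that $\eta_4\asymp d^{-4}$. The elements of $\mathcal H$ are the functions $s(x)g(\hat x)$, with $g$ in the spherical RKHS. Under $\mu$, $s$ is independent of $\hat x$, with $s\le2$ and $\|s\|_2\ge c$. Hence, Assumption 3 follows from the spherical case of Proposition 6.1.

*The target.* Let $s_0=\mathbb Es^2/\mathbb Es$ and $\omega=\sqrt d\,(s-s_0)$, so that $\mathbb E[s\omega]=0$. Gaussian concentration gives $\omega\prec1$. The central limit theorem for $|x|$ gives $\mathbb E[s\omega^2]\ge c$. Define
$$f(x)=\omega(x)F(\hat x),\qquad F(\hat x)=Y_4(\hat x)\,\mathbf 1\Big\{\sum_{i\le D}\hat x_{2i-1}\hat x_{2i}\le\tfrac18\Big\}.$$
By (F2), $f\prec1$ under $\mu$. The sum in the indicator concentrates at $0$ under $\mu$, and at $1/4$ under $\nu_G$. By Bernstein's inequality, the indicator equals $1$ under $\mu$ and $0$ under $\nu_G$, except with probability $e^{-cd}$. Since $|\omega|\le2\sqrt d$ and $|Y_4|\le\sqrt{N_4}$, both $\|F-Y_4\|_2$ and $\|f\|_{\nu_G}$ are exponentially small.

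*The replica prediction.* The eigenfunctions of $k$ are $sY(\hat x)/\|s\|_2$, for spherical harmonics $Y$, with eigenvalues $\eta_j\|s\|_2^2$. They are orthogonal to $f$, so $f_\kappa=0$. The argument of (D.1), with $\ell=3$, gives $\gamma\le Cd^{-1/4}$. Moreover, $\gamma_\nu=\gamma\|s\|_\nu^2/\|s\|_2^2\le C\gamma$ for every $\nu$. Therefore,
$$\mathcal E_{\rm rep}(\mu)=\|f\|_\mu^2+o(1),\qquad \mathcal E_{\rm rep}(\nu_G)\to0 .$$

*The true error.* By uniqueness, $w$ is radial. Hence,
$$\bar G(x,z)=\frac{s(x)s(z)}n\sum_j\ell_jN_jQ_j(\hat x\cdot\hat z),\qquad \ell_j=\frac{n\eta_j}{1+n\eta_j\,\mathbb E[ws^2]}.$$
We have $\ell_4\asymp d^{-1/4}$ and, as in (D.1), $\sum_j\ell_j^2N_j=o(n)$. Equation (6.1) reads $w=1/(1+t_0s^2)$, where $t_0=\sum_j\ell_jN_j/n$. The term $j=4$ shows that $t_0\ge c$, while $t_0\le h(1)$. Let $w_0=1/(1+t_0s_0^2)$. Using $\mathbb E[s\omega]=0$, we get
$$\mathbb E[ws\omega]=\mathbb E[(w-w_0)s\omega]=-\frac{t_0w_0}{\sqrt d}\,\mathbb E\big[w\,(s+s_0)\,s\,\omega^2\big]\asymp-\,d^{-1/2}.$$
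By (F3), uniformly in $x$,
$$\bar f(x)=\mathbb E[ws\omega]\,s(x)\sum_j\ell_jP_jF(\hat x)=\mathbb E[ws\omega]\,\ell_4\,s(x)\,Y_4(\hat x)+o(1).$$
So $\|\bar f\|_\mu\to0$, while Lemma D.1 gives $\|\bar f\|_{\nu_G}\ge c\,d^{-1/2}\,d^{-1/4}\,d=c\,d^{1/4}$.

Since $\sup_xS[1](x)\le C\sum_j\ell_j^2N_j/n\to0$, Schur's test gives $\|S\|\to0$, and hence $\int v\,d\mu\to0$. Theorem 2, with $\rho(\mu)\le1/n$, yields $\mathcal E(\mu)=\|f\|_\mu^2+o(1)$. Finally, Theorem 2, with $\rho(\nu_G)\le B$, yields
$$\mathcal E(\nu_G)^{1/2}\ge\|\mathbb E\hat f-f\|_{\nu_G}\ge\|\bar f\|_{\nu_G}-C\ge c\,d^{1/4}.\qquad∎$$
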